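\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A SHARP LIMIT ON THE EFFICIENCY OF HYBRIDS OF QUANTILE AND EXPECTILE REGRESSION UNDER LOG-CONCAVE ERRORS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several losses between the check loss and the asymmetric squared loss have been proposed to reduce the variance of quantile regression. They include the $k$th power loss and the loss of hybrid quantile and expectile regression (HQER). We determine the largest possible reduction in the linear model with i.i.d.\ log-concave errors, when the estimators are calibrated to the same quantile. A convex loss has order at most $k$ if, on each side of zero, the size of its derivative divided by $|s|^{k-1}$ does not increase with $|s|$. For $1\le k\le2$, we prove that no such loss is more than $2k-1$ times as efficient as quantile regression. The constant is attained at every level, and the statement is false for every $k>2$. The sharp constant for HQER is $3$. Under a von Mises tail condition, the best relative efficiency among losses of order at most $2$ tends to $1$ as the level tends to $1$. For normal errors, the sharp constant over all levels and all convex losses minimized at zero is $4$.
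\end{abstract}

\section{Introduction}

Quantile regression (QR), due to Koenker and Bassett (1978), and expectile regression (ER), due to Newey and Powell (1987), both fit a hyperplane through an off-centre part of the data. When the errors are independent of the covariates, their asymmetry parameters can be matched so that they estimate the same hyperplane. Their asymptotic variances are then directly comparable, and neither method is always better.

This has led to a search for better intermediate losses. Write $\Psi_\tau(s)=|\tau-\ind\{s<0\}|$. Breckling and Chambers (1988) introduced the M-quantile losses $\Psi_\tau(s)H(|s|)$. Efron (1991) and Jiang et al.\ (2021) studied $H(s)=s^k$ with $1\le k\le 2$. Atanane et al.\ (2025) proposed HQER, whose loss is
\begin{equation}\label{hqer}
C_\tau^\gamma(s)=\Psi_\tau(s)\{(1-\gamma)|s|+\gamma s^2\},\qquad 0\le\gamma\le1,
\end{equation}
and reported large gains over QR, especially at extreme levels. Maanan et al.\ (2026) added a quadratic or Huber term to the check loss. For the quadratic term they reported variance reductions of up to $36\%$ for light-tailed laws and $57\%$ for heavy-tailed or asymmetric laws. These comparisons are numerical and concern selected losses and distributions. They leave open how much a better hybrid, or a better choice of $\gamma$, could gain.

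The closest general results that we know concern the centre of the distribution. Hodges and Lehmann (1956) showed that the efficiency of the sign test relative to the $t$ test, which is that of the median relative to the mean, is at least $1/3$ for unimodal densities whose mode is the median. For a log-concave density $f$ with variance $\sigma^2$, the inequality $12\sigma^2f^2\ge1$ holds at the median (Bobkov, 1999) and at the mean (Fradelizi, 1999). These results treat the symmetric squared loss. Feng et al.\ (2024) found the best convex loss for a given error density. Their problem places no restriction on the growth of the loss and does not tie its minimum to a prescribed quantile.

We prove a sharp bound that covers all levels, all log-concave error densities and all losses of order at most $k\in[1,2]$, in the sense of Definition~\ref{def1}. \emph{The asymptotic variance is at least $1/(2k-1)$ times that of QR at the same quantile.} Under log-concave errors, therefore, no convex hybrid of the above types removes more than two thirds of the variance of QR, and Efron's choice $k=1.5$ removes at most one half. The range $k\le 2$ used in this literature is exactly the range in which the bound holds. We also show that the gain disappears at extreme levels under a von Mises condition, and we find the largest gain available under normal errors without a growth restriction.

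The difficulty away from the mode is that the density increases on one side of the target, and the contribution of that side is unbounded. We control it by a one-sided inequality with correction terms that are linear in the slope of $\log f$. These terms cancel when the two sides are combined.

Section~\ref{s2} defines the losses and the comparison. Section~\ref{s3} states the results, and Section~\ref{s4} compares them with published efficiencies. Section~\ref{s5} concludes. The proofs are in the Appendix.

\section{Methodology}\label{s2}

\subsection{The class of loss functions}

\begin{definition}\label{def1}
A \emph{score} is a nondecreasing function $\psi:\mathbb R\to\mathbb R$ with $s\psi(s)\ge0$. Its loss is $C(s)=\int_0^s\psi$. The score and its loss have \emph{order at most $k$}, where $k\ge1$, if
\[
s\mapsto \frac{\psi(s)}{s^{k-1}}\qquad\text{and}\qquad s\mapsto\frac{|\psi(-s)|}{s^{k-1}}
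\]
are nonincreasing on $(0,\infty)$.
\end{definition}

The two sides of the loss need not be related. The losses of order at most $k$ form a convex cone, which grows with $k$ and contains the $k$th power loss. The cone for $k=2$ contains \eqref{hqer}, the Huber M-quantile loss, and every positive combination of asymmetric powers between $1$ and $2$. It also contains the quadratic and Huber interpolations of Maanan et al.\ (2026).

\subsection{Estimation and relative efficiency}

Consider i.i.d.\ observations from the model
\[
y_i=\boldsymbol x_i^\top\boldsymbol\beta_0+\varepsilon_i,\qquad i=1,\dots,n.
\]
The first coordinate of $\boldsymbol x_i$ is $1$, the matrix $\boldsymbol K=\E(\boldsymbol x_i\boldsymbol x_i^\top)$ is finite and nonsingular, and $\varepsilon_i$ is independent of $\boldsymbol x_i$ with density $f$. Fix $\alpha\in(0,1)$, and let $q$ be the $\alpha$-th quantile of $\varepsilon$. Throughout, $f$ is continuous and positive at $q$.

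\begin{definition}
A score is \emph{calibrated at level $\alpha$} if $\E\psi(\varepsilon-q)=0$ and $0<\E\psi(\varepsilon-q)^2<\infty$. Its variance factor and its efficiency relative to QR are
\begin{equation}\label{V}
V(\psi)=\frac{\E\psi(\varepsilon-q)^2}{D^2},\qquad D=\int f(q+s)\dd\psi(s),\qquad
\RE(\psi)=\frac{\alpha(1-\alpha)}{f(q)^2\,V(\psi)}.
\end{equation}
\end{definition}

For an M-quantile loss, calibration is a linear equation in $\tau$. It is the matching of levels used by Atanane et al.\ (2025, Section 4.1). The loss may depend on $f$ and $\alpha$, so our bounds cover oracle tuning.

Let $\hat{\boldsymbol\beta}$ minimize $\sum_iC(y_i-\boldsymbol x_i^\top\boldsymbol\beta)$. Suppose that, as $t\to0$,
\[
\E\psi(\varepsilon-q+t)=Dt+o(t)\ \text{ with } D>0,\qquad \E\{\psi(\varepsilon-q+t)-\psi(\varepsilon-q)\}^2\to0.
\]
Then the theory of convex M-estimation (Bai et al., 1992) gives
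\[
\sqrt n\,(\hat{\boldsymbol\beta}-\boldsymbol\beta_0-q\boldsymbol e_1)\xrightarrow{\mathcal D}\mathcal N\big(\boldsymbol 0,V(\psi)\boldsymbol K^{-1}\big),\qquad \boldsymbol e_1=(1,0,\dots,0)^\top.
\]
Both conditions hold by dominated convergence when $f$ is log-concave and $\psi$ is calibrated and of finite order. Thus $\RE(\psi)$ is the asymptotic relative efficiency for every coefficient. All our results are statements about \eqref{V}.

\section{Theoretical analysis}\label{s3}

\subsection{The sharp bound}

\begin{assumption}\label{A1}
The density $f$ is log-concave.
\end{assumption}

Symmetry is not required. Examples are the normal, logistic, Laplace, uniform and exponential laws, and $\chi^2(\nu)$ for $\nu\ge2$.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold, and let $1\le k\le2$ and $0<\alpha<1$. Every score of order at most $k$ that is calibrated at level $\alpha$ satisfies
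\begin{equation}\label{main}
V(\psi)\ \ge\ \frac1{2k-1}\cdot\frac{\alpha(1-\alpha)}{f(q)^2},\qquad\text{that is,}\qquad \RE(\psi)\le 2k-1 .
\end{equation}
For $k>1$, equality holds if and only if $f$ is uniform and the loss agrees, on the support of $\varepsilon-q$, with a multiple of the calibrated $k$th power loss.
\end{theorem}

The next theorem gives the constant for HQER and shows that neither hypothesis can be dropped.

\begin{theorem}\label{T2}
\begin{enumerate}[label=(\roman*)]
\item For each $\gamma\in(0,1]$ and $\alpha\in(0,1)$, the supremum of $\RE$ for calibrated HQER over log-concave densities is $3$.
\item Let $k>2$ and let $\varepsilon$ be standard exponential. The calibrated M-quantile loss with $H'(s)=\min(s/q,1)^{k-1}$ has order at most $k$, and
\[
\RE=(2k-1)\Big\{1+\frac{(k-1)(k-2)}{2k^2}\,\alpha+O(\alpha^2)\Big\}\qquad(\alpha\to0).
\]
Hence \eqref{main} fails for all sufficiently small $\alpha$.
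\item For each $\alpha$, the relative efficiency of calibrated ER is unbounded over unimodal densities with compact support.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $2k-1$ remains sharp if $f$ must be smooth and positive. Convolve the uniform law with a normal law of small variance. Log-concavity is preserved, and for the calibrated $k$th power loss the terms of \eqref{V} converge by dominated convergence.
\end{remark}

\subsection{Extreme levels}

\begin{assumption}\label{A2}
For $\alpha$ near $1$, $f$ is differentiable at $q$, and $-(1-\alpha)f'(q)/f(q)^2\to1$ as $\alpha\to1$.
\end{assumption}

This is the von Mises condition for the Gumbel domain of attraction. It holds for the normal, logistic, Laplace and $\chi^2$ laws.

\begin{theorem}\label{T3}
Under Assumptions~\ref{A1} and~\ref{A2}, the supremum of $\RE(\psi)$ over scores of order at most $2$ calibrated at level $\alpha$ tends to $1$ as $\alpha\to1$.
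\end{theorem}

For such errors, no rule $\gamma=\gamma(\alpha)$ preserves an advantage of HQER over QR in the upper tail.

\subsection{Normal errors}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
R(z)=\frac{z^2}{(1+z)\log(1+z)-z},\qquad z>0.
\]

\begin{theorem}\label{T4}
Let $f=\varphi$, $\alpha\ge1/2$ and $h=\varphi(q)/(1-\alpha)$.
\begin{enumerate}[label=(\roman*)]
\item Every score calibrated at level $\alpha$ satisfies $\RE(\psi)\le4\alpha$.
\item There are calibrated convex M-quantile losses, depending on $\alpha$, for which $\RE\to4$ as $\alpha\to1$.
\item If $\alpha>1/2$, every calibrated score of order at most $2$ satisfies
\begin{equation}\label{normal}
\RE(\psi)\le\Big\{\alpha+(1-\alpha)R\Big(\frac{\alpha q}{\varphi(q)}\Big)\Big\}^2+\alpha\,\frac{1+qh-h^2}{h^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Levels below $1/2$ follow by symmetry. The losses in (ii) obtain their gain by giving large weight to observations in the opposite tail. They therefore depend heavily on the assumption of i.i.d.\ errors, and we use them only to show sharpness.
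\end{remark}

\section{Numerical comparisons}\label{s4}

Let $\mu_\pm$ and $\sigma_\pm^2$ be the mean and variance of $|\varepsilon-q|$ given $\pm(\varepsilon-q)>0$. Put $p_+=1-\alpha$, $p_-=\alpha$ and $t_\pm=2\gamma\mu_\pm/(1-\gamma+2\gamma\mu_\pm)$. For calibrated HQER, Lemma~\ref{L1} in the Appendix gives
\begin{equation}\label{exact}
\RE=\frac{\{\alpha r_++(1-\alpha)r_-\}^2}{\alpha m_++(1-\alpha)m_-},\qquad
r_\pm=1-t_\pm+\frac{t_\pm p_\pm}{f(q)\mu_\pm},\qquad m_\pm=1+\frac{t_\pm^2\sigma_\pm^2}{\mu_\pm^2}.
\end{equation}
Table 2 of Atanane et al.\ (2025) lists efficiencies relative to maximum likelihood for normal errors. Dividing an entry by the QR entry in the same column gives $\RE$. Table~\ref{tab} compares these ratios with \eqref{exact} and Theorem~\ref{T4}.

\begin{table}[h]
\centering
\caption{Efficiency relative to QR for $\mathcal N(0,1)$ errors. Upper bounds are rounded up.}\label{tab}
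\begin{tabular}{lccc}
\toprule
$\alpha$ & 0.83 & 0.92 & 0.97\\
\midrule
ER, published ratio & 1.33 & 1.15 & 0.98\\
ER, from \eqref{exact} & 1.33 & 1.15 & 0.98\\
HQER ($\gamma=0.9$), published ratio & 1.60 & 1.68 & 1.84\\
HQER ($\gamma=0.9$), from \eqref{exact} & 1.37 & 1.21 & 1.05\\
\midrule
Bound \eqref{normal} for order at most $2$ & 2.16 & 1.93 & 1.71\\
Bound $4\alpha$ for all scores & 3.32 & 3.68 & 3.88\\
\bottomrule
\end{tabular}
\end{table}

Formula \eqref{exact} reproduces the ER entries but gives smaller values for HQER. At $\alpha=0.97$, the published ratio $0.640/0.347$ exceeds \eqref{normal}. No calibrated loss of order at most $2$ can attain it.

\section{Conclusion}\label{s5}

Under i.i.d.\ log-concave errors, the largest efficiency gain over QR from a loss of order at most $k\in[1,2]$ is exactly $2k-1$, at every level. For HQER it is $3$, and under the von Mises condition the gain vanishes at extreme levels.

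We have not determined the sharp constant for $k>2$. Student errors are not log-concave and are not covered, and Theorem~\ref{T2}(iii) shows that an extension needs more than unimodality. The smoothed hybrid loss of Atanane et al.\ (2026) need not satisfy Definition~\ref{def1} and also requires a separate analysis.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

The proofs rest on three lemmas. We write $\kappa=k-1$ and
\[
a=\frac{2+\kappa}{2(1+\kappa)},\qquad c=\frac{1+2\kappa}{(1+\kappa)^2},\qquad
\omega=c-a=\frac{\kappa(1-\kappa)}{2(1+\kappa)^2},\qquad\theta=1-\omega .
\]
For $0\le\kappa\le1$ we have $a\le c\le1$ and $0<\theta\le1$.

Let $U$ have a density $g$ on $(0,\infty)$ with $g(0+)=1$, and let $w\ge0$ be nondecreasing. We abbreviate $\E\{w(U)^j\}$ to $\E w^j$ and set
\begin{equation}\label{drm}
d=w(0+)+\int_{(0,\infty)}g\dd w,\qquad r=\frac d{\E w},\qquad m=\frac{\E w^2}{(\E w)^2}\ge1 .
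\end{equation}
A calibrated score gives two such pairs. With $f_0=f(q)$, they are
\begin{align*}
g_+(x)&=f\big(q+(1-\alpha)x/f_0\big)/f_0,& w_+(x)&=\psi\big((1-\alpha)x/f_0\big),\\
g_-(x)&=f\big(q-\alpha x/f_0\big)/f_0,& w_-(x)&=-\psi\big(-\alpha x/f_0\big).
\end{align*}
A bar denotes the average with weights $\alpha$ and $1-\alpha$, so that $\bar r=\alpha r_++(1-\alpha)r_-$.

\begin{lm}\label{L1}
Every calibrated score satisfies $\RE(\psi)=\bar r^{\,2}/\bar m$.
\end{lm}

\begin{proof}
Calibration says that $(1-\alpha)\E w_+=\alpha\E w_->0$. Multiply $\psi$ by a constant so that $\E w_+=\alpha$ and $\E w_-=1-\alpha$. Then $D=f_0(d_++d_-)=f_0\bar r$, and
\[
\E\psi(\varepsilon-q)^2=(1-\alpha)\alpha^2m_++\alpha(1-\alpha)^2m_-=\alpha(1-\alpha)\bar m.\qedhere
\]
\end{proof}

The second lemma supplies a test function for the Cauchy--Schwarz inequality.

\begin{lm}\label{L2}
Let $0<\kappa\le1$, $0<\zeta<1$ and $\ell=-\log(1-\zeta)$. Let $u$ be uniform on $(0,1)$, and put $v=-\log(1-\zeta u)/\ell$. There is a bounded positive function $\xi$ of $u$ such that
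\begin{equation}\label{test}
(1-\zeta)\big\{(1-\zeta)\E\xi^2+\zeta(\E\xi)^2\big\}\le(1+2\kappa)(1-\theta\zeta)\{\E(v^\kappa\xi)\}^2 .
\end{equation}
\end{lm}

\begin{proof}
\emph{Case $\kappa\le1/5$.} Take $\xi=u^\kappa$. The expression in braces on the left of \eqref{test} equals $\{1-(1-c)\zeta\}/(1+2\kappa)$.

Let $\chi(x)=\log\{-\log(1-x)/x\}$. Since $1+x\chi'(x)=\int_0^1(1-x)^{-t}\dd t$, we have
\[
\chi(x)=\sum_{j\ge1}\frac{e_j}{j}x^j,\qquad e_j=\int_0^1\frac{t(t+1)\cdots(t+j-1)}{j!}\dd t .
\]
Here $e_1=1/2$, and $e_j\le e_2=5/12$ for $j\ge2$. Also $\log(v/u)=\chi(\zeta u)-\chi(\zeta)$. Jensen's inequality for the density $(1+2\kappa)u^{2\kappa}$ gives
\[
(1+2\kappa)\E(v^\kappa\xi)\ge\exp\Big(-\kappa\sum_{j\ge1}\frac{e_j\zeta^j}{j+1+2\kappa}\Big).
\]
It therefore suffices to show that
\[
\sum_{j\ge1}\frac{2\kappa e_j}{j+1+2\kappa}\zeta^j\le\log\frac{1-\theta\zeta}{(1-\zeta)\{1-(1-c)\zeta\}}
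=\sum_{j\ge1}\frac{1-\theta^j+(1-c)^j}{j}\zeta^j .
\]
We compare coefficients. For $j=1$, both equal $1-a$. For $j\ge2$, the inequality $(1-\omega)^{j-1}\{1+(j-1)\omega\}\le1$ gives $(1-\theta^j)/j\ge1/(\omega^{-1}+j-1)$. Since $\kappa/\omega=2(1+\kappa)^2/(1-\kappa)\le18/5$,
\[
2\kappa e_j(\omega^{-1}+j-1)\le3+\tfrac56\kappa(j-1)\le j+1+2\kappa,
\]
which is the required comparison.

\emph{Case $\kappa\ge1/5$.} Take $\xi=v^\kappa e^{\ell v}$, and put $A_s=(1+s)\int_0^1(1-y)^se^{-\ell y}\dd y$. The density of $v$ is $\ell e^{-\ell v}/\zeta$ on $(0,1)$, so
\[
\E\xi=\frac{\ell}{\zeta(1+\kappa)},\qquad \E(v^\kappa\xi)=\frac{\ell}{\zeta(1+2\kappa)},\qquad
\E\xi^2=\frac{\ell A_{2\kappa}}{\zeta(1-\zeta)(1+2\kappa)} .
\]
Thus \eqref{test} is equivalent to
\begin{equation}\label{caseB}
\frac{A_{2\kappa}}\ell+c\le\frac1\zeta+\omega e^\ell .
\end{equation}
Integration by parts gives $A_s=1-\ell A_{s+1}/(s+2)$. Moreover $A_s$ is nondecreasing in $s$, because the Beta$(1,1+s)$ laws decrease stochastically. Hence $A_{2\kappa+2}\le A_4\le1/(1+\ell/6)$. Next,
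\[
\frac1{(2+2\kappa)(3+2\kappa)}\le\frac1{12}+\omega .
\]
This is clear for $\kappa\ge1/2$. For $1/5\le\kappa\le1/2$, the left side is below $1/8$, and $\omega\ge1/18$ because $(5\kappa-1)(2\kappa-1)\le0$.

Apply the recursion twice, and use $c-1/(2+2\kappa)=1/2+\omega$. This yields
\[
\frac{A_{2\kappa}}\ell+c
=\frac1\ell+\frac12+\omega+\frac{\ell A_{2\kappa+2}}{(2+2\kappa)(3+2\kappa)}
\le\Big(\frac1\ell+\frac12+\frac\ell{12+2\ell}\Big)+\omega(1+\ell).
\]
The term in large parentheses equals $1+(3-\ell)/(3\ell+\ell^2/2)$. Comparison of power series shows that $(3-\ell)(e^\ell-1)\le3\ell+\ell^2/2$. That term is therefore at most $1+1/(e^\ell-1)=1/\zeta$, and \eqref{caseB} follows.
\end{proof}

The third lemma is the one-sided inequality. Its proof for $z\ge0$ uses Khintchine's (1938) representation of a monotone density as a mixture of uniforms, after an exponential tilt.

\begin{lm}\label{L3}
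Let $g$ be a log-concave density on $(0,\infty)$ with $g(0+)=1$, and suppose that $e^{-zx}g(x)$ is nonincreasing. Let $w>0$ be nondecreasing with $w(x)/x^\kappa$ nonincreasing, where $0<\kappa\le1$. Then $z\ge-1$ and
\begin{equation}\label{one}
r+z\le\big\{(1+2\kappa)(1+\theta z)(m+z)\big\}^{1/2}.
\end{equation}
If $z>0$, the inequality is strict and also $r\le R(z)$. If $z=0$, equality requires that $g$ be uniform on $(0,1)$ and that $w$ be proportional to $x^\kappa$ there.
\end{lm}

\begin{proof}
The function $w$ is locally Lipschitz on $(0,\infty)$, with $0\le w'(x)\le\kappa w(x)/x$ almost everywhere. The quantities in \eqref{drm} are finite because $g$ decays at least exponentially. Put
\[
N=d+z\E w,\qquad S=\E w^2+z(\E w)^2 .
\]
Then \eqref{one} reads $N\le\{(1+2\kappa)(1+\theta z)S\}^{1/2}$.

Since $g(x)\le e^{zx}$ and $\int g=1$, we have $z\ge-1$. If $z=-1$, then $g(x)=e^{-x}$ and $N=0$, so \eqref{one} holds.

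\medskip
\emph{Case $z\ge0$.} Let $\pi$ be the probability measure on $(0,\infty)$ with $\pi((x,\infty))=e^{-zx}g(x)$ for almost every $x$. Fubini's theorem gives
\[
\int e^{zL}\pi(\mathrm dL)=1+z,\qquad\int w(L)e^{zL}\pi(\mathrm dL)=N .
\]
Let $\E_*$ denote expectation when $L$ has law $e^{zL}\pi(\mathrm dL)/(1+z)$. Thus $\E_*w(L)=N/(1+z)$. Define
\[
\Lambda(L)=\int_0^Le^{-zy}\dd y,\qquad B_s(L)=\int_0^L(1-y/L)^se^{-zy}\dd y,\qquad L_0=\frac{\log(1+z)}z,
\]
with $L_0=1$ if $z=0$. From $\int g=1$ we get $\E_*\Lambda(L)=1/(1+z)=\Lambda(L_0)$.

For $s>0$, integration by parts gives $B_s(L)=s\int_0^1(1-t)^{s-1}\Lambda(Lt)\dd t$. Hence
\begin{equation}\label{Bprime}
B_s'(L)=s\int_0^1t(1-t)^{s-1}e^{-zLt}\dd t .
\end{equation}
So $B_s$ is increasing. Also $B_s'/\Lambda'$ is nondecreasing, which makes $B_s$ a convex function of $\Lambda$.

Let $j\in\{1,2\}$. We use in turn the bound $w(x)\ge w(L)(x/L)^\kappa$ for $x\le L$, Chebyshev's inequality for two nondecreasing functions, and Jensen's inequality:
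\begin{align}
\E w^j&=\int\!\!\int_0^Lw(x)^je^{zx}\dd x\,\pi(\mathrm dL)
\ \ge\ (1+z)\,\E_*\{w(L)^jB_{j\kappa}(L)\}\notag\\
&\ge(1+z)\,\E_*\{w(L)^j\}\,\E_*B_{j\kappa}(L)
\ \ge\ (1+z)^{1-j}N^jB_{j\kappa}(L_0).\label{moments}
\end{align}

If $z=0$, the case $j=2$ gives $S\ge N^2/(1+2\kappa)$, which is \eqref{one}. Equality in the first step forces $w\propto x^\kappa$ on $(0,L]$ for $\pi$-almost every $L$. Equality in the last step forces $w(L)$ to be almost surely constant. So $L$ is constant, and $g$ is uniform on $(0,1)$.

Now let $z>0$ and $\nu=2/(s+2)$. Jensen's inequality for the Beta$(2,s)$ law in \eqref{Bprime} gives $B_s'(L)\ge e^{-\nu zL}/(1+s)$. Therefore
\begin{equation}\label{mobius}
(1+s)B_s(L_0)\ge\frac{1-(1+z)^{-\nu}}{\nu z}\ge\frac1{1+(1+\nu)z/2}.
\end{equation}
To check the last step, put $y=1+z$. The function $(1-y^{-\nu})\{1-\nu+(1+\nu)y\}-2\nu(y-1)$ vanishes at $y=1$. Its derivative is $(1-\nu)\{1+\nu y^{-1-\nu}-(1+\nu)y^{-\nu}\}$, which is nonnegative by the weighted arithmetic--geometric mean inequality.

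With $b=(4+\kappa)/(4+2\kappa)$, inequalities \eqref{moments} and \eqref{mobius} give
\[
\E w\ge\frac N{(1+\kappa)(1+bz)},\qquad\E w^2\ge\frac{N^2}{(1+2\kappa)(1+z)(1+az)} .
\]
We have $b^2<a$, since $2(2+\kappa)^3-(1+\kappa)(4+\kappa)^2=\kappa^3+3\kappa^2>0$. Hence $(1+bz)^2<(1+z)(1+az)$, and
\[
(1+2\kappa)S>N^2\frac{1+cz}{(1+z)(1+az)}\ge\frac{N^2}{1+\theta z}.
\]
The last step holds because $c+\theta=1+a$ and $c\theta-a=(1-c)\omega\ge0$. This proves \eqref{one} with strict inequality.

The hypotheses also hold with $\kappa=1$. Then \eqref{moments} with $j=1$ gives $r\le1/B_1(L_0)-z=R(z)$.

\medskip
\emph{Case $-1<z<0$.} Put $\zeta=-z$. Let $G$ be the distribution function of $g$, and let $(0,x_1)$ be the interior of its support. On this interval define
\[
P=\frac g{1-\zeta G},\qquad T(x)=\int_0^xP=-\frac{\log\{1-\zeta G(x)\}}\zeta,\qquad \tilde w(x)=w(0+)+\int_0^xPw' .
\]
Since $g'\le-\zeta g$ almost everywhere, the function $1-g-\zeta G$ is nonnegative and nondecreasing. Dividing it by the decreasing function $1-\zeta G$ shows that $P$ is nonincreasing, with $0<P\le P(0+)=1$. Hence $0\le\tilde w\le w$, and the increments of $\tilde w$ are no larger than those of $w$. It follows that
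\begin{equation}\label{contract}
S=\Var\,w+(1-\zeta)(\E w)^2\ge\Var\,\tilde w+(1-\zeta)(\E\tilde w)^2 .
\end{equation}

Because $\kappa\le1$, we have $w(y)\ge w(x)y/x$ for $y\le x$. Integration by parts gives
\[
\tilde w(x)=P(x)w(x)+\int_0^xw\dd(-P)\ge\frac{w(x)}x\Big\{P(x)x+\int_0^xy\dd(-P)(y)\Big\}=\frac{w(x)T(x)}x .
\]
Consequently $\tilde w'/\tilde w\le\kappa T'/T$, so $\tilde w/T^\kappa$ is nonincreasing. As $T$ is bounded, $M=\tilde w(x_1-)$ is finite, and $\tilde w\ge M\{T/T(x_1-)\}^\kappa$. In the notation of Lemma~\ref{L2}, with $u=G(U)$, this says that $\tilde w(U)\ge Mv^\kappa$.

Next, $gw'=\{(1-\zeta)+\zeta(1-G)\}\tilde w'$. Integrating gives $d=(1-\zeta)M+\zeta\E\tilde w$, and therefore $N\le(1-\zeta)M$.

Take $\xi$ from Lemma~\ref{L2}. By the Cauchy--Schwarz inequality and \eqref{contract},
\[
M\,\E(v^\kappa\xi)\le\E(\tilde w\xi)=\mathrm{Cov}(\tilde w,\xi)+\E\tilde w\,\E\xi
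\le S^{1/2}\Big\{\E\xi^2+\frac\zeta{1-\zeta}(\E\xi)^2\Big\}^{1/2}.
\]
Multiplying by $1-\zeta$ and applying \eqref{test} gives $N\le\{(1+2\kappa)(1-\theta\zeta)S\}^{1/2}$.
\end{proof}

\section*{The proof of Theorem~\ref{T1}}

The functions $w_\pm$ are positive. Indeed, the order condition and monotonicity would make a function with one zero vanish identically, which calibration excludes. If $k=1$, they are constant and $\RE=1$. Assume now that $k>1$.

Let $\lambda$ be a supergradient of $\log f$ at $q$. Lemma~\ref{L3} applies to $(g_\pm,w_\pm)$ with
\begin{equation}\label{z}
z_+=\lambda(1-\alpha)/f_0,\qquad z_-=-\lambda\alpha/f_0 .
\end{equation}
These values satisfy $\bar z=0$. Averaging \eqref{one} over the two sides and applying the Cauchy--Schwarz inequality gives
\[
\bar r=\bar r+\bar z\le\big\{(1+2\kappa)(1+\theta\bar z)(\bar m+\bar z)\big\}^{1/2}=\{(2k-1)\bar m\}^{1/2}.
\]
Lemma~\ref{L1} now yields \eqref{main}.

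If $\lambda\ne0$, one of $z_\pm$ is positive and the inequality is strict. If $\lambda=0$, equality forces both $g_\pm$ to be uniform on $(0,1)$, with $w_\pm\propto x^\kappa$ there. This is the stated condition. Conversely, under that condition $r_\pm=k$ and $m_\pm=k^2/(2k-1)$, so $\RE=2k-1$.\qed

\section*{The proof of Theorem~\ref{T2}}

(i) The upper bound is Theorem~\ref{T1} with $k=2$. For the uniform law on $(0,L)$, formula \eqref{exact} has $r_\pm=1+t_\pm$ and $m_\pm=1+t_\pm^2/3$. As $L\to\infty$, we have $t_\pm\to1$ and $\RE\to3$.

\medskip
(ii) Here $g_+(x)=e^{-x}$, so $r_+=1$. Up to a constant factor, $w_+\le1$ and $w_+(U)=1$ with probability $1-\alpha$. Hence $m_+=1+O(\alpha)$.

Put $z=\alpha/(1-\alpha)$. Then $g_-(x)=e^{zx}$ on $(0,L_0)$, where $zL_0=\log(1+z)=q$. Up to a constant factor, $w_-(U)=v^\kappa$, where $v=U/L_0$ has density proportional to $e^{qv}$ on $(0,1)$. Integration by parts gives $r_-+z=(1+z)/\E v^\kappa$. Expanding the density gives
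\[
\E v^s=\frac1{1+s}\Big\{1+\frac{sz}{2(s+2)}+O(z^2)\Big\}.
\]
By Lemma~\ref{L1},
\[
\RE=\frac{(r_-+z)^2}{(1+z)(m_-+zm_+)}=\frac{1+z}{\E v^{2\kappa}+zm_+(\E v^\kappa)^2}=(1+2\kappa)\{1-\omega z+O(z^2)\}.
\]
Finally, $-\omega=(k-1)(k-2)/(2k^2)$ and $z=\alpha+O(\alpha^2)$.

\medskip
(iii) Let $f$ equal $\alpha-(1-\alpha)/L$ on $(-2,-1]$, equal $(1-\alpha)/L$ on $(-1,L)$, and vanish elsewhere. For large $L$ this is a unimodal density with $q=0$. Use \eqref{exact} with $\gamma=1$. We have $m_+=4/3$. As $L\to\infty$, $\mu_-\to3/2$ and $m_-$ stays bounded, while $r_-=\alpha L/\{(1-\alpha)\mu_-\}\to\infty$.\qed

\section*{The proof of Theorem~\ref{T3}}

The supremum is at least $1$, because the QR score belongs to the class. Put $\zeta=-(1-\alpha)f'(q)/f(q)^2$. In \eqref{z} we have $z_+=-\zeta$, so $\zeta\le1$. By Assumption~\ref{A2}, $\zeta\to1$ and $z_-=\alpha\zeta/(1-\alpha)\to\infty$.

For $\alpha$ near $1$, Lemma~\ref{L3} with $\kappa=1$ gives
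\[
r_+\le1+\{3(1-\zeta)m_+\}^{1/2},\qquad(1-\alpha)r_-\le(1-\alpha)R(z_-)\le\frac1{\log(1+z_-)-1}.
\]
Since $\bar m\ge\max(1,\alpha m_+)$, Lemma~\ref{L1} yields
\[
\RE(\psi)^{1/2}\le1+\{3(1-\zeta)\}^{1/2}+\frac1{\log(1+z_-)-1}.
\]
The right side does not depend on $\psi$ and tends to $1$.\qed

\section*{The proof of Theorem~\ref{T4}}

Given $\varepsilon>q$, the error has mean $h$ and variance $1+qh-h^2$.

\medskip
(i) Integration by parts and calibration give $D=\E\{(\varepsilon+q)\psi(\varepsilon-q)\}$. The integrand is nonpositive when $|\varepsilon|<q$. Discard that region and apply the Cauchy--Schwarz inequality to obtain
\[
1/V(\psi)\le\E\big[(\varepsilon+q)^2\ind\{|\varepsilon|>q\}\big]=2(1-\alpha)(1+qh+q^2).
\]
Sampford's (1953) inequality for the normal hazard states that $(h-q)(2h-q)>1$. Since $h>q\ge0$, it implies $(h-q)(2h+q)>1$, that is, $1+qh+q^2<2h^2$. The variance factor of QR is $\alpha/\{(1-\alpha)h^2\}$, so $\RE(\psi)\le4\alpha$.

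\medskip
(ii) For large $q$, take $H'(s)=1+\Gamma\ind\{s>2q-1\}$ with $\Gamma=q/\Phi(1-q)$. The two additional jumps of the score occur at $\varepsilon=3q-1$ and $\varepsilon=1-q$. We omit the factors $\tau$ and $1-\tau$, which do not affect $r_\pm$ or $m_\pm$.

Since $\log\Gamma\sim q^2/2$, both $\Gamma^2\Phi(1-3q)/(1-\alpha)$ and $\Gamma\varphi(3q-1)/\varphi(q)$ tend to zero. Hence $r_+\to1$ and $m_+\to1$.

On the other side, $\varphi(x)\sim x\Phi(-x)$ as $x\to\infty$ gives
\[
\E w_-=1+\frac q\alpha,\qquad d_-=1+\frac{\Gamma\varphi(q-1)}{\varphi(q)}\sim\frac q{1-\alpha},\qquad\E w_-^2\sim\frac{q^2}{\Phi(1-q)} .
\]
Thus $(1-\alpha)r_-\to1$ and $(1-\alpha)m_-\sim\Phi(-q)/\Phi(1-q)\to0$. So $\bar r\to2$ and $\bar m\to1$, and $\RE\to4$ by Lemma~\ref{L1}.

\medskip
(iii) Let $Z=-g_+'(U)/g_+(U)$, where $U$ has density $g_+$. Then $Z$ has the law of $\varepsilon/h$ given $\varepsilon>q$. Its mean is $1$ and its variance is $\sigma^2=(1+qh-h^2)/h^2$. Integration by parts gives $d_+=\E\{w_+(U)Z\}$, so $r_+\le1+\sigma(m_+-1)^{1/2}$.

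By Lemma~\ref{L3}, $r_-\le R(z_-)$ with $z_-=\alpha q/\varphi(q)$. Therefore
\[
\bar r\le\{\alpha+(1-\alpha)R(z_-)\}+(\alpha\sigma^2)^{1/2}\{\alpha(m_+-1)\}^{1/2},\qquad\bar m\ge1+\alpha(m_+-1).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{L1} give \eqref{normal}.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Atanane, A., Mkhadri, A., and Oualkacha, K. (2025). An efficient hybrid approach of quantile and expectile regression. arXiv:2510.05268.
\item Atanane, A., Mkhadri, A., and Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.
\item Bai, Z. D., Rao, C. R., and Wu, Y. (1992). M-estimation of multivariate linear regression parameters under a convex discrepancy function. \emph{Statistica Sinica}, 2:237--254.
\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability}, 27:1903--1921.
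\item Breckling, J. and Chambers, R. (1988). M-quantiles. \emph{Biometrika}, 75:761--771.
\item Efron, B. (1991). Regression percentiles using asymmetric squared error loss. \emph{Statistica Sinica}, 1:93--125.
\item Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\item Fradelizi, M. (1999). Hyperplane sections of convex bodies in isotropic position. \emph{Beitr\"age zur Algebra und Geometrie}, 40:163--183.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Annals of Mathematical Statistics}, 27:324--335.
\item Jiang, Y., Lin, F., and Zhou, Y. (2021). The $k$th power expectile regression. \emph{Annals of the Institute of Statistical Mathematics}, 73:83--113.
\item Khintchine, A. Y. (1938). On unimodal distributions. \emph{Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.}, 2:1--7.
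\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.
\item Maanan, S., Dermoune, A., El Ghini, A., and Ounaissi, D. (2026). Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847.
\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24:130--132.
\end{list}

\end{document}
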